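# The Catalog Size Needed for Robust Sales Predictions from Pair Data, for Products with Isotropic Random Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust method of Farias, Jagabathula and Shah predicts the revenue of a new assortment by its worst value over all distributions on preference lists that match past sales. In simulations it does well when given the sales of all assortments of at most two products. We determine how accurate it can become as the catalog grows. Our $N$ products have independent attribute vectors, uniform on the unit sphere of $\mathbb R^d$ with $d\ge3$, and utilities are linear in the attributes with no intercept. For standard Gaussian tastes and no idiosyncratic noise, the catalog size needed to predict the conversion rate of a three-product assortment to a small expected error $\varepsilon$ is
$$\binom{d+\lceil\varepsilon^{-2}\rceil}{d}^{\Theta(1)}.$$
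The upper bound holds for every taste distribution, although the method is told neither the attributes nor that any exist. We prove two further lower bounds, again for Gaussian tastes and three-product assortments. With logit noise of any fixed scale in $(0,1]$ and $d$ large, the error stays above an absolute constant until $N$ is exponential in $d^{1/3}$. With unequal prices, the expected revenue error is bounded away from zero for all $N$.

## 1. Introduction

A seller who wants to forecast the sales of an untried assortment must usually commit to a model of how customers substitute. Farias, Jagabathula and Shah (2013), henceforth FJS, proposed a way around this commitment. They consider every distribution over preference lists that reproduces the observed sales, and report the smallest revenue that any of them assigns to the new assortment. This *robust estimate* is the best guarantee that follows from the data and customer rationality alone.

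The estimate is useful only if it is close to the truth, and the evidence FJS give for this is experimental. They generate the exact sales rates of all assortments of one or two products from logit, nested logit and mixed logit models. They then find that the robust estimates for larger assortments are accurate, and conclude that the method picks up parametric structure without being told about it.

How far can that conclusion be pushed? Sales on the three pairs inside a triple do not generally determine sales on the triple. Any further information must come from products *outside* the assortment. A large catalog supplies many such products, but it also enlarges the set of preference lists available to the worst case. It is not evident that the error should tend to zero at all.

We answer the question for random-coefficient demand with isotropic random attributes. Without idiosyncratic noise, the outside products do eventually determine conversion rates, and we find how many are needed, up to a constant factor in the exponent. We then show that logit noise or unequal prices make matters much worse.

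### 1.1. Contributions

All results concern the ground truth of Section 2.3. The lower bounds use standard Gaussian tastes and an assortment of three products, the smallest size absent from the data.

- **A Lower Bound:** Without idiosyncratic noise, a catalog of $\binom{d+k}{d}^{c}$ products leaves an expected error of order at least $1/\sqrt k$ in the conversion rate (Theorem 1). The proof constructs a second choice model with exactly the same data, so it limits every method that uses only these data.

- **A Matching Upper Bound:** In the same setting, $\binom{d+k}{d}^{A}$ products reduce the expected error to $O(1/\sqrt k)$, for every taste distribution and every assortment of bounded size (Theorem 2). The reason is a rigidity property. In any model that matches the data, the set of products a typical customer prefers to not purchasing is close to a hemisphere in attribute space.

- **Logit Noise and Prices:** Under mixed logit demand with noise scale $\sigma\le1$, the error is likely to exceed a constant independent of $\sigma$ whenever $d\le N\le\exp(c(\sigma^2d)^{1/3})$ (Theorem 3). If the three prices are not all equal, the expected revenue error never vanishes (Theorem 4).

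### 1.2. Relevant Literature

The identification theorems of FJS, Jagabathula and Shah (2011) and Farias et al. (2020) concern models supported on few preference lists. We make no sparsity assumption. For worst-case models, Chierichetti et al. (2024) show that assortments of size about $\sqrt N$ are necessary and sufficient to predict all choice probabilities. That result does not address a given structural ground truth. Manski (2007), Sher et al. (2011) and Scheid et al. (2026) characterize or estimate identified sets in choice models, and Sturt (2021) studies the optimization of the robust estimate. We know of no earlier rate, upper or lower, for the error of that estimate as the catalog grows under random-coefficient demand.

Our noiseless ground truth is a pure characteristics model in the sense of Berry and Pakes (2007). The closest work on it is by Gautier and Kitamura (2013), who build on Ichimura and Thompson (1998) and recover a taste density by inverting the hemispherical transform. We borrow this inversion. They assume linear utilities and observed attributes, whereas we must deduce approximate linearity from the data. Cherapanamjeri et al. (2026) show that pairwise comparisons do not identify correlated probit models, and our elementary Theorem 4 is in the same spirit.

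Several tools come from learning theory and geometry. Perturbing a Gaussian in a few directions while preserving its low moments is the method of Diakonikolas et al. (2017, 2021). It gives approximate agreement, and we add a correction that makes the agreement exact. The trade-off between degree $k$ and error about $1/\sqrt k$ for halfspaces appears in Diakonikolas et al. (2010a), and our smoothing step follows Diakonikolas et al. (2010b). Hsu et al. (2021) obtain the same order of growth as ours for a different problem, the $L^2$ approximation of Lipschitz functions by random ReLU features. The fact that nearly maximal degree-one weight forces a function to be near a halfspace underlies the tester of Matulef et al. (2010). We use it to prove an approximate form of what Deza and Laurent (1997) call $\ell_1$-rigidity.

## 2. The Choice Model and Problem Formulation

Throughout, $c$ and $A$ denote small and large positive absolute constants, whose values may change between occurrences.

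### 2.1. Choice Model

The products are $1,\dots,N$, and $0$ is the no-purchase option. A choice model $\lambda$ is a distribution over rankings of $\{0,\dots,N\}$. A customer offered $\mathcal M\subseteq\{1,\dots,N\}$ selects her highest ranked element of $\mathcal M\cup\{0\}$, and $\mathbb P_\lambda(j\mid\mathcal M)$ is the probability that this is $j$. Given prices $p_j$, the revenue is
$$R_\lambda(\mathcal M)=\sum_{j\in\mathcal M}p_j\,\mathbb P_\lambda(j\mid\mathcal M).$$
Except in Theorem 4, all prices equal one. Then $R_\lambda$ is the *conversion rate*, the quantity predicted in the automobile case study of FJS.

### 2.2. Data

The *pair data* $y(\lambda)$ list all probabilities $\mathbb P_\lambda(j\mid\mathcal M)$ with $|\mathcal M|\le2$ and $j\in\mathcal M\cup\{0\}$. This is the design of the simulation study of FJS.

Associate with a ranking its *acceptance vector* $s\in\{\pm1\}^N$, where $s_j=1$ if $j$ is ranked above $0$. Then
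$$\mathbb P_\lambda(0\mid\mathcal M)=\mathbb E\prod_{j\in\mathcal M}\frac{1-s_j}{2}.\tag{1}$$
We call the numbers $\mathbb Es_i$ and $\mathbb Es_is_j$ the *low moments*. By (1), the pair data determine them. Changing each data entry by at most $\delta$ changes each low moment by at most $8\delta$.

### 2.3. Ground Truth

The *catalog* consists of independent uniform unit vectors $x_1,\dots,x_N\in\mathbb R^d$, where $d\ge3$. A customer ranks the alternatives by the utilities
$$u_j=\beta\cdot x_j+\sigma\xi_j,\qquad u_0=\sigma\xi_0 .$$
Here $\beta\ne0$ is drawn from a taste distribution $\nu$ that does not depend on the catalog, and the $\xi_j$ are independent standard Gumbel variables. For almost every catalog, ties have probability zero. We write $\lambda$ for the resulting choice model.

*Gaussian tastes* means $\nu=N(0,I_d)$. For $\sigma>0$ this is a mixed multinomial logit (MMNL) model whose coefficients have standard deviation $1/\sigma$.

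### 2.4. Problem Formulation

The robust estimate and its error are
$$R^{\min}(\mathcal M)=\min\{R_\mu(\mathcal M):y(\mu)=y(\lambda)\},\qquad \operatorname{gap}(\mathcal M)=R_\lambda(\mathcal M)-R^{\min}(\mathcal M).$$
The minimum ranges over all choice models $\mu$ and makes no use of the attributes. The gap is nonnegative and cannot increase when products are added to the catalog. Any predictor based only on the data errs by at least half the gap on one of two indistinguishable models.

Our lower bounds use the following construction. Given a distribution $Q$ on $\{\pm1\}^N$, define a choice model $\mu_Q$ by drawing $s\sim Q$ and ranking exactly the accepted products above $0$. A fair coin decides whether they appear in increasing or decreasing order of index.

**Lemma 1.** *Suppose tastes are Gaussian and $\sigma\ge0$. If $Q$ has the same low moments as $\lambda$, then $y(\mu_Q)=y(\lambda)$.*

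All proofs are in the appendix.

## 3. Conversion Rates: Matching Bounds without Idiosyncratic Noise

For an integer $k\ge1$, put
$$D=D(d,k)=\binom{d+k}{d}.$$

### 3.1. The Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\sigma=0$, let tastes be Gaussian, and suppose $3\le N\le D^c$. Then, with probability at least $c$ over the catalog,*
$$\operatorname{gap}(\{1,2,3\})\ge c/\sqrt k .$$
*The probability tends to one as $d\to\infty$.*

The proof multiplies the taste density by $1-\psi$, for an odd function $\psi$. Oddness preserves all the second moments $\mathbb Es_is_j$ at once. We make $\psi$ oscillate at frequency of order $\sqrt k$ in the utility of product 1, so that the outside products barely detect it. We then cancel what each outside product does detect, using only customers who are nearly indifferent between that product and not purchasing.

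### 3.2. The Upper Bound

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $\sigma=0$, let $\nu$ be arbitrary, and fix an assortment $\mathcal M$ of $m$ products. If $N\ge m+D^A$, then*
$$\mathbb E\,\max\Big\{|R_\mu(\mathcal M)-R_\lambda(\mathcal M)|:\ \|y(\mu)-y(\lambda)\|_\infty\le D^{-A}\Big\}\le\frac{Am^2}{\sqrt k},$$
*where the expectation is over the catalog.*

The theorem controls both ends of the range of consistent predictions. It also covers the variant of the robust program in which the data are known only up to a box of width $D^{-A}$.

The main idea is to study the average of the vectors $s_jx_j$ over the catalog. Its length is nearly maximal only when the accepted products nearly form a hemisphere. Its squared length is quadratic in $s$, so the pair data reveal its expectation. Every true customer attains nearly the maximum, and so most customers of any consistent model must do the same. Each of them can thus be assigned a taste vector. Linear and quadratic statistics of $s$ then recover the moments of that vector up to degree $k$.

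### 3.3. The Required Catalog Size

Let $N^*(d,\varepsilon)$ be the least $N\ge3$ for which $\mathbb E\operatorname{gap}(\{1,2,3\})\le\varepsilon$, with Gaussian tastes and $\sigma=0$.

**Corollary 1.** *There are absolute constants $c,A,\varepsilon_0>0$ such that, for all $d\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$\binom{d+\lceil\varepsilon^{-2}\rceil}{d}^{c}\le N^*(d,\varepsilon)\le\binom{d+\lceil\varepsilon^{-2}\rceil}{d}^{A}.$$

Thus $N^*=d^{\Theta(1/\varepsilon^2)}$ when $d\ge\varepsilon^{-4}$, and $N^*=(1/\varepsilon)^{\Theta(d)}$ when $d\le1/\varepsilon$.

The proofs also give a precise form of the claim that little is lost by ignoring structure. Theorem 2 uses only the conversion rates of singletons and pairs. The perturbed taste distribution in Theorem 1 matches those rates with the *same attributes and linear utilities*. Consider an analyst who sees those rates and knows the attributes and the form of the utilities, but not $\nu$. To certify the same accuracy, she still needs a fixed power of $N^*$ products.

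## 4. Revenue Estimates: Logit Noise and Unequal Prices

### 4.1. Mixed Logit Demand

For fixed accuracy, the catalog in Corollary 1 is polynomial in $d$. An arbitrarily small fixed amount of logit noise destroys this.

**Theorem 3.** *There are absolute constants $c,A>0$ such that the following hold for Gaussian tastes and $\mathcal M=\{1,2,3\}$.*

*(a) If $N\ge d$ and $A(\log N)^{3/2}/\sqrt d\le\sigma\le1$, then $\operatorname{gap}(\mathcal M)\ge c$ with probability at least $1-1/N$.*

*(b) If $0<\sigma\le1/2$ and $N\ge\sigma^{-Ad}$, then $\mathbb E\operatorname{gap}(\mathcal M)\le A\sigma^c$.*

The constant in (a) does not depend on $\sigma$. For a catalog of polynomial size, noise of order $d^{-1/2}(\log d)^{3/2}$ already produces a constant error, although its effect on the true conversion rate tends to zero. Part (b) shows that, for small $\sigma$, the obstacle is the size of the catalog: exponentially many products make the error small again.

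### 4.2. Unequal Prices

With unequal prices, revenue depends on how a customer orders the products she accepts. The pair data leave this order undetermined.

**Theorem 4.** *Let tastes be Gaussian, and let $p_{\max}$ and $\bar p$ be the maximum and the mean of $p_1,p_2,p_3$. For all $d\ge3$, $N\ge3$ and $\sigma\ge0$,*
$$\mathbb E\operatorname{gap}(\{1,2,3\})\ge(p_{\max}-\bar p)/16 .$$

Together with Theorem 2, this settles consistency for a triple when tastes are Gaussian and $\sigma=0$. The expected error tends to zero as $N\to\infty$ if and only if the three prices are equal.

## 5. Conclusion and Potential Future Directions

In the setting studied here, the robust method can extract latent linear structure from pair data, and Corollary 1 gives the catalog size at which it does so. The effect is confined to conversion rates, and in high dimension it is sensitive to logit noise. Our constants are not optimized, and the results do not contradict the simulations of FJS, which use fifteen products and different parameters.

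Several questions remain open.

1. What is the exact constant in the exponent of Corollary 1?
2. For small fixed $\sigma$, where between $\exp(d^{1/3})$ and $\exp(d)$ does the transition in Theorem 3 occur?
3. Does Theorem 2 survive an intercept in the utilities? Its proof uses the fact that every customer's indifference hyperplane passes through the origin.
4. Can an efficiently solvable relaxation of the robust program attain the same rate? Our upper bound concerns the exact program.

## References

Abramowitz, M., I. Stegun. 1964. *Handbook of Mathematical Functions*. National Bureau of Standards.

Berry, S., A. Pakes. 2007. The pure characteristics demand model. *International Economic Review* 48.

Cherapanamjeri, Y., C. Daskalakis, G. Farina, S. Mohammadpour. 2026. Learning correlated reward models: Statistical barriers and opportunities. *ICLR*.

Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. 2024. Tight bounds for learning RUMs from small slates. *NeurIPS*.

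Deza, M., M. Laurent. 1997. *Geometry of Cuts and Metrics*. Springer.

Diakonikolas, I., P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. 2010a. Bounded independence fools halfspaces. *SIAM J. Computing* 39.

Diakonikolas, I., D. Kane, J. Nelson. 2010b. Bounded independence fools degree-2 threshold functions. *FOCS*.

Diakonikolas, I., D. Kane, T. Pittas, N. Zarifis. 2021. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.

Diakonikolas, I., D. Kane, A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Farias, V., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science* 59. arXiv:0910.0063.

Farias, V., S. Jagabathula, D. Shah. 2020. Inferring sparse preference lists from partial information. *Stochastic Systems* 10.

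Gautier, E., Y. Kitamura. 2013. Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81. arXiv:0907.2451.

Groemer, H. 1996. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press.

Hsu, D., C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. 2021. On the approximation power of two-layer networks of random ReLUs. *COLT*. arXiv:2102.02336.

Ichimura, H., T. S. Thompson. 1998. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics* 86.

Jagabathula, S., D. Shah. 2011. Inferring rankings using constrained sensing. *IEEE Trans. Information Theory* 57.

Manski, C. 2007. Partial identification of counterfactual choice probabilities. *International Economic Review* 48.

Matulef, K., R. O'Donnell, R. Rubinfeld, R. Servedio. 2010. Testing halfspaces. *SIAM J. Computing* 39.

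Scheid, A., J. Wan, G. Aridor, N. Kallus, A. Bibaut. 2026. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.

Sher, I., J. Fox, K. Kim, P. Bajari. 2011. Partial identification of heterogeneity in preference orderings over discrete choices. NBER Working Paper 17346.

Sturt, B. 2021. The value of robust assortment optimization under ranking-based choice models. arXiv:2112.05010.

# Appendix

## A. Preliminaries

### A.1. Proof of Lemma 1

The variables $\beta\cdot x_i$ and $\beta\cdot x_j$ are centered and jointly Gaussian with equal variances. Hence $(u_i,u_j,u_0)$ and $(u_j,u_i,u_0)$ have the same law, and
$$\mathbb P_\lambda(i\mid\{i,j\})=\mathbb P(s_i=1,s_j=-1)+\tfrac12\mathbb P(s_i=s_j=1).$$
The same formula holds for $\mu_Q$ by construction. Its right side depends only on the low moments, as do the remaining entries of the data. ∎

### A.2. Random Unit Vectors

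Let $t$ be the inner product of two independent unit vectors, at least one of which is uniform. The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$ and is at most $\sqrt d$. Moreover,
$$\mathbb P(t^2>\rho^2)\le(1-\rho^2)^{(d-1)/2}\quad(0\le\rho\le1),\qquad \mathbb Et^k\le(k/d)^{k/2}\quad(k\text{ even}).\tag{2}$$
The first bound holds because $t^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$ is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$. The second follows from $\mathbb Et^k=(k-1)!!/(d(d+2)\cdots(d+k-2))$.

Call $x_1,x_2,x_3$ *regular* if their Gram matrix $\Gamma$ has all eigenvalues in $[\frac12,\frac32]$. This event has positive probability for each $d\ge3$. Since $\mathbb E\|\Gamma-I\|_F^2=6/d$, its probability is also at least $1-24/d$. It is therefore bounded below by an absolute constant.

For a regular triple and Gaussian tastes, the vector $z=(\beta\cdot x_q)_{q\le3}$ has density
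$$p(z)\ge(3\pi)^{-3/2}e^{-|z|^2}\ge e^{-|z|^2}/30.\tag{3}$$
Let $V=\operatorname{span}(x_1,x_2,x_3)$. For $j\ge4$, write $x_j=\sum_{q\le3}a_{jq}x_q+x_j^\perp$ with $x_j^\perp\perp V$. Then
$$\beta\cdot x_j=a_j\cdot z+\beta^\perp\cdot x_j^\perp,\tag{4}$$
where the projection $\beta^\perp$ of $\beta$ onto $V^\perp$ is independent of $z$.

## B. Proofs for Section 3

### B.1. Proof of Theorem 1

Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard normal law. For odd $k$, define the odd function
$$h_k(t)=\frac{\mathrm{He}_k(t)\,e^{-t^2/2}}{\sqrt k\;\mathrm{He}_{k-1}(0)} .$$

**Lemma 2.** *We have $\int\operatorname{sgn}(t)h_k(t)\,dt=2/\sqrt k$ and $|h_k(t)|\le2e^{-t^2/8}$.*

**Proof.** The first claim follows from $(\mathrm{He}_{k-1}e^{-t^2/2})'=-\mathrm{He}_ke^{-t^2/2}$.

For the second, $f(t)=\mathrm{He}_k(t)e^{-t^2/4}$ satisfies $f''+(k+\frac12-\frac{t^2}4)f=0$. Thus $f'^2+(k+\frac12-\frac{t^2}4)f^2$ has derivative $-tf^2/2$. It is maximized at $0$, where it equals $k^2\mathrm{He}_{k-1}(0)^2$. For $t^2\le2k$ this gives $f^2\le2k\,\mathrm{He}_{k-1}(0)^2$, and hence $|h_k|\le\sqrt2e^{-t^2/4}$.

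For $t^2>2k$ we use Cramér's inequality $|f|\le1.09\sqrt{k!}$ (Abramowitz and Stegun 1964, 22.14.17). Since $\sqrt{k!}\le k!!=k|\mathrm{He}_{k-1}(0)|$, we obtain $|h_k|\le1.09\sqrt k\,e^{-k/4}e^{-t^2/8}\le e^{-t^2/8}$. ∎

We may assume that $k$ is odd, by increasing it by one if necessary. The hypothesis gives $D\ge3^{1/c}$, so by choosing $c$ small we may assume that $D$ exceeds any given absolute constant. Put $L=D^{1/200}$ and take $c\le1/200$, so that $N\le L$.

**Step 1: A good catalog.** Let $w=\sqrt{k/d}$ and $\rho^2=w/(1+w)$. We claim that
$$D\le(1+w)^{4d}\qquad\text{and}\qquad D\le(1+1/w)^{4k}.\tag{5}$$
Indeed, $D\le(1+k/d)^d(1+d/k)^k$ gives
$$\frac{\log D}{d}\le\log(1+w^2)+w^2\log(1+w^{-2})\le2\log(1+w)+\min(1,w)\le4\log(1+w).$$
Exchanging $d$ and $k$ gives the other inequality.

Let $v$ be a unit vector in $V$ orthogonal to $x_2$ and $x_3$. Consider the following events:

1. The triple $x_1,x_2,x_3$ is regular.
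2. $1-(x_i\cdot x_j)^2\ge L^{-4}$ for all $i\ne j$.
3. $(x_j\cdot x_1)^2\le\rho^2$ and $(x_j\cdot v)^2\le\rho^2$ for all $j\ge4$.

By (2), the second event fails with probability at most $L^{-2}$. By (2) and (5), the third fails with probability at most $2L(1+w)^{-d/3}\le2LD^{-1/12}$. All three therefore hold with probability bounded below by an absolute constant. Since $D>d$, this probability tends to one as $d\to\infty$. Fix such a catalog.

**Step 2: An odd perturbation.** Write $s_j=\operatorname{sgn}(\beta\cdot x_j)$ and define
$$\psi(\beta)=\frac{h_k(3z_1)\,h_1(3z_2)\,h_1(3z_3)}{480\,p(z)} .$$
This function is odd, and $|\psi|\le\frac12$ by Lemma 2 and (3). Integrals of $\psi$ against products of $s_1,s_2,s_3$ factor over the coordinates of $z$, which gives
$$\mathbb E[\psi s_q]=0\quad(q\le3),\qquad\mathbb E[\psi s_1s_2s_3]=\frac1{480}\cdot\frac{2}{3\sqrt k}\cdot\frac49=\frac1{1620\sqrt k}.\tag{6}$$

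**Step 3: Its effect on the other products.** Fix $j\ge4$ and put $e_j=\mathbb E[\psi s_j]$. Let $r\in\mathbb R^4$ be the unit vector in the direction of $(a_{j1},a_{j2},a_{j3},3|x_j^\perp|)$, and let $Z\sim N(0,I_4)$. Using (4) and substituting $z_q=Z_q/3$, we get
$$e_j=\frac{(2\pi)^{3/2}}{12960\sqrt k\,\mathrm{He}_{k-1}(0)}\;\mathbb E\big[\mathrm{He}_k(Z_1)Z_2Z_3\operatorname{sgn}(r\cdot Z)\big].$$
Comparing coefficients in $\mathbb E[e^{t\cdot Z-|t|^2/2}\mid r\cdot Z=u]=e^{(t\cdot r)u-(t\cdot r)^2/2}$ shows that
$$\mathbb E[\mathrm{He}_k(Z_1)Z_2Z_3\mid r\cdot Z=u]=r_1^kr_2r_3\,\mathrm{He}_{k+2}(u).$$
Also $\mathbb E[\mathrm{He}_{k+2}(Z_1)\operatorname{sgn}Z_1]=\sqrt{2/\pi}\,\mathrm{He}_{k+1}(0)$, and $\mathrm{He}_{k+1}(0)=-k\,\mathrm{He}_{k-1}(0)$. Hence $|e_j|\le\sqrt k\,|r_1|^k$.

We next bound $r_1$. We have $x_j\cdot v=a_{j1}(x_1\cdot v)$, and regularity gives $(x_1\cdot v)^2\ge\frac12$. Thus $a_{j1}^2\le2\rho^2$. Regularity also gives
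$$a_{j2}^2+a_{j3}^2+9|x_j^\perp|^2\ge\tfrac23|x_j-a_{j1}x_1|^2\ge\tfrac23(1-\rho^2).$$
So $r_1^2/(1-r_1^2)\le3w$, and therefore $r_1^2\le(1+\frac1{3w})^{-1}\le(1+1/w)^{-1/3}$. Since $1/w\ge1/\sqrt k$, we have $(1+1/w)^k\ge2^{\sqrt k}$. Combining this with (5) yields
$$|e_j|\le\sqrt k\,(1+1/w)^{-k/6}\le\sqrt k\,2^{-\sqrt k/12}D^{-1/48}\le AD^{-1/48}.\tag{7}$$

**Step 4: Exact cancellation.** Let $\tau=L^{-3}/2$. For $j\ge4$, put $\beta^{(j)}=\beta-(\beta\cdot x_j)x_j$ and define the odd function
$$\phi_j(\beta)=s_j\,\mathbf 1\big\{|\beta\cdot x_j|\le\tau,\ \text{and }|\beta^{(j)}\cdot x_i|>\tau\text{ for all }i\ne j\big\}.$$
On its support, $s_i=\operatorname{sgn}(\beta^{(j)}\cdot x_i)$ for every $i\ne j$. Reflection in the hyperplane orthogonal to $x_j$ preserves these signs and the Gaussian law, and it negates $\phi_j$. So $\phi_j$ is orthogonal to every function of $(s_i)_{i\ne j}$.

Each $\beta^{(j)}\cdot x_i$ is Gaussian with standard deviation at least $L^{-2}$. The second condition in the indicator therefore fails with probability at most $L\cdot\tau L^2=\frac12$. The first condition is independent of it and has probability at least $\tau/2$. Hence $\kappa_j:=\mathbb E[\phi_js_j]\ge L^{-3}/8$.

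Set
$$\psi^*=\psi-\sum_{j\ge4}\frac{e_j}{\kappa_j}\phi_j .$$
By (7), $|\psi^*|\le\frac12+8AL^4D^{-1/48}\le1$ for large $D$. The function $\psi^*$ is odd, is orthogonal to every $s_j$, and still satisfies (6). Being odd, it is also orthogonal to $1$ and to every $s_is_j$.

It follows that $(1-\psi^*)\,d\nu$ is a probability distribution of tastes. The law $Q$ of its acceptance vector has the true low moments, while $\mathbb Es_1s_2s_3$ is lower by $1/(1620\sqrt k)$. By Lemma 1, $\mu_Q$ matches the data. By (1), its conversion rate on $\{1,2,3\}$ is below the true one by $1/(12960\sqrt k)$. ∎

### B.2. Proof of Theorem 2

We prove a slightly more general statement, which is used again for Theorem 3. For a unit vector $\theta$, write $s^\theta_j=\operatorname{sgn}(\theta\cdot x_j)$, with $\operatorname{sgn}0=-1$.

**Proposition 1.** *Let $k\ge2$ be even. Consider independent unit vectors $\theta,x_1,\dots,x_{m+n}$. Suppose that $x_j$ is uniform for $j\in J=\{m+1,\dots,m+n\}$, and that either $\theta$ is uniform or all of $x_1,\dots,x_m$ are. Given the $x_j$, let $P$ be the law of $s^\theta$. Let $\Delta$ be the largest value of*
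$$|Q(s_1=\dots=s_m=-1)-P(s_1=\dots=s_m=-1)|$$
*over distributions $Q$ on $\{\pm1\}^{m+n}$ whose low moments are within $\delta$ of those of $P$. Then*
$$\mathbb E\Delta\le Am^2/\sqrt k+mD^A(n^{-1/3}+\delta)^{1/2}.$$

To deduce Theorem 2, take $\theta=\beta/|\beta|$ and use (1). For odd $k$, pass to $k+1$, which at most squares $D$. If the constant in Theorem 2 is large enough, the last term is at most $m/D\le m/\sqrt k$.

In the rest of this subsection, $X\lesssim Y$ means $X\le D^AY$ for an absolute constant $A$. Note that $d,k\le D$.

**Spherical harmonics.** Let $\Pi$ be the space of polynomials of degree at most $k+1$, restricted to the sphere with its uniform probability measure. Then $\dim\Pi\le D^2$. We use two standard facts (Groemer 1996, Chapter 3; see also Gautier and Kitamura 2013).

- The space $\Pi$ is the orthogonal sum of the spaces of spherical harmonics of degrees $0,\dots,k+1$. Every orthonormal basis $(Y_a)$ of $\Pi$ satisfies $\sum_aY_a^2=\dim\Pi$. In particular, $\|g\|_\infty\lesssim\|g\|_2$ on $\Pi$.
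- If $Y$ is a spherical harmonic of odd degree $\ell$, then $\mathbb E_x[\operatorname{sgn}(\theta\cdot x)Y(x)]=\gamma_\ell Y(\theta)$, where
$$\gamma_1=\gamma:=\mathbb E_x|\theta\cdot x|,\qquad|\gamma_\ell|=\gamma\prod_{i\text{ odd},\ 1\le i\le\ell-2}\frac{i}{d+i}.$$

Since $\gamma\ge\mathbb E_x(\theta\cdot x)^2=1/d$, we have $1/|\gamma_\ell|\le dD$ for odd $\ell\le k+1$. So for every odd $F\in\Pi$ with $\|F\|_\infty\le1$, there is $g_F\in\Pi$ with $\|g_F\|_\infty\lesssim1$ and $F(\theta)=\mathbb E_x[g_F(x)\operatorname{sgn}(\theta\cdot x)]$. Define
$$L_F(s)=\frac1n\sum_{j\in J}g_F(x_j)s_j,\qquad b(s)=\frac1n\sum_{j\in J}s_jx_j .$$

**Sampling error.** Let
$$\eta=n^{-1/3}+\sum_a\sup_B\Big|\frac1n\sum_{j\in J}(Y_a\mathbf 1_B)(x_j)-\mathbb E_x(Y_a\mathbf 1_B)(x)\Big|,$$
where $B$ ranges over all affine halfspaces. Halfspaces cut $n$ points in at most $(n+1)^{d+1}$ ways. By symmetrization and the maximal inequality for Rademacher sums, each supremum has expectation at most $A\|Y_a\|_\infty\sqrt{d\log(n+1)/n}$. Hence $\mathbb E\eta\lesssim n^{-1/3}$.

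Expanding in the basis $(Y_a)$ gives the following bounds, simultaneously for all unit vectors $\theta$, all $F$ as above, and all $\tau>0$:
$$|L_F(s^\theta)-F(\theta)|\lesssim\eta,\qquad|b(s^\theta)-\gamma\theta|\lesssim\eta,\qquad\frac{\#\{j\in J:|\theta\cdot x_j|\le\tau\}}n\lesssim\tau+\eta.\tag{8}$$

Now fix the $x_j$ and an admissible $Q$, and put $\zeta=(\eta+\delta)^{1/2}$. We may assume $\zeta\le1$, since the bound (11) below is otherwise trivial. For any sign vector $s$, let $\hat\theta=b(s)/|b(s)|$, choosing an arbitrary unit vector if $b(s)=0$.

**Lemma 3 (Rigidity).** *Under $Q$, the expected fraction of $j\in J$ with $s_j\ne s_j^{\hat\theta}$ is $\lesssim\zeta$.*

**Proof.** Let $\eta_1=\sup_\theta|b(s^\theta)-\gamma\theta|\lesssim\eta$, and let
$$W(s)=\frac2n\sum_{j\in J:\ s_j\ne s_j^{\hat\theta}}|\hat\theta\cdot x_j| .$$
Then $|b(s)|=\hat\theta\cdot b(s^{\hat\theta})-W(s)\le\gamma+\eta_1-W(s)$. Consequently
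$$|b(s)|^2\le(\gamma+\eta_1)^2-\gamma W(s).$$
On the other hand, $|b(s^\theta)|^2\ge\gamma^2-2\gamma\eta_1$ for every $\theta$. The coefficients of the quadratic form $|b(s)|^2$ have absolute sum at most one, so $\mathbb E_Q|b|^2\ge\gamma^2-2\gamma\eta_1-\delta$. It follows that $\gamma\,\mathbb E_QW\le4\gamma\eta_1+\eta_1^2+\delta$, and thus $\mathbb E_QW\lesssim\zeta^2$.

By (8), the fraction of indices with $|\hat\theta\cdot x_j|\le\zeta$ is $\lesssim\zeta$. The disagreements at the remaining indices make up a fraction at most $W/(2\zeta)$ of $J$. ∎

**Lemma 4 (Moments).** *Let $F$ be a polynomial of degree at most $k$. Then*
$$|\mathbb E_QF(\hat\theta)-\mathbb E_\theta F(\theta)|\lesssim\zeta\|F\|_\infty.$$
*If $F$ is odd and $q\le m$, then also*
$$|\mathbb E_Q[s_qF(\hat\theta)]-\mathbb E_\theta[s_q^\theta F(\theta)]|\lesssim\zeta\|F\|_\infty.$$

**Proof.** First let $F,F'\in\Pi$ be odd and bounded by one. By (8) and Lemma 3,
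$$\mathbb E_Q|L_F(s)-F(\hat\theta)|\lesssim\zeta,\qquad|L_F(s^\theta)-F(\theta)|\lesssim\zeta,\qquad|L_F|\lesssim1,\tag{9}$$
and likewise for $F'$. Each of $L_F$, $s_qL_F$ and $L_FL_{F'}$ is a polynomial in $s$ of degree at most two, with coefficients of absolute sum $\lesssim1$. Its expectations under $P$ and $Q$ therefore differ by $\lesssim\delta$.

Together with (9), this proves both claims for odd $F$. It also proves the first bound, with right side $\zeta$, for the product $FF'$. An even $F$ of degree at most $k$ is a sum of $d$ products of odd members of $\Pi$, because $F=\sum_i\theta_i\cdot(\theta_iF)$ on the sphere. Finally, split a general $F$ into its even and odd parts, each bounded by $\|F\|_\infty$. ∎

**Proof of Proposition 1.** Let $K$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has a finite first absolute moment, and its characteristic function vanishes outside $[-1,1]$. Put $H(u)=2\int_0^uK$. Then $H$ is odd and nondecreasing, $|H|\le1$, and $\int(1-|H|)<\infty$. By Fourier inversion, all derivatives of $H$ are bounded by one.

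Let $\Omega=\sqrt{kd}/(2em)$ and $t_q=\theta\cdot x_q$, and define
$$H_q(\theta)=H(\Omega t_q),\qquad G(\theta)=\prod_{q\le m}\frac{1-H_q(\theta)}2 .$$
As functions of $(t_1,\dots,t_m)$, these have all partial derivatives of order $k$ bounded by $\Omega^k$. Their Taylor polynomials of degree $k-1$ at the origin therefore have error at most
$$\frac{(\Omega\sum_q|t_q|)^k}{k!}\le T(\theta):=2^{-k}\Big(\frac dk\Big)^{k/2}\frac1m\sum_{q\le m}t_q^k .$$
The polynomial $T$ has degree $k$, and $0\le T\le(1+d/k)^k\le D$ on the sphere. So the Taylor polynomials are bounded by $1+D$ there. That of $H_q$ is odd. Applying Lemma 4 to them and to $T$ gives
$$|\mathbb E_QG(\hat\theta)-\mathbb E_\theta G(\theta)|\le\chi,\qquad\big|\mathbb E_Q[s_qH_q(\hat\theta)]-\mathbb E_\theta|H_q(\theta)|\big|\le\chi,\tag{10}$$
where $\chi=2\,\mathbb E_\theta T+D^A\zeta$.

For any sign vector $s$ and any unit vector $\theta'$,
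$$\Big|\prod_{q\le m}\frac{1-s_q}2-G(\theta')\Big|\le\frac12\sum_{q\le m}|s_q-H_q(\theta')|=\frac12\sum_{q\le m}\big(1-s_qH_q(\theta')\big).$$
Apply this to $(s,\hat\theta)$ under $Q$ and to $(s^\theta,\theta)$, and use (10). The result is
$$\Delta\le\sum_{q\le m}\mathbb E_\theta\big(1-|H_q(\theta)|\big)+(1+m/2)\,\chi.\tag{11}$$

Now average over the $x_j$. Each $t_q$ then has the law described in A.2. Its density is at most $\sqrt d$, so $\mathbb E(1-|H_q|)\le A\sqrt d/\Omega\le Am/\sqrt k$. By (2), $\mathbb ET\le2^{-k}$. Finally, $\mathbb E\zeta\le(\mathbb E\eta+\delta)^{1/2}\lesssim(n^{-1/3}+\delta)^{1/2}$. ∎

### B.3. Proof of Corollary 1

Since $D(d,k)=\prod_{i\le d}(1+k/i)$, Bernoulli's inequality gives $D(d,k')\le D(d,k)^{k'/k}$ for $k'\ge k$. Changing $k$ by a constant factor thus changes $\log D$ by at most a constant factor.

With $c$ as in Theorem 1, take $k=\lfloor c^4/(2\varepsilon^2)\rfloor$, which is positive for small $\varepsilon$. Whenever $3\le N\le D^c$, the expected gap is at least $c^2/\sqrt k>\varepsilon$. This proves the lower bound. For the upper bound, apply Theorem 2 with $m=3$ and $k=\lceil81A^2/\varepsilon^2\rceil$. ∎

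## C. Proofs for Section 4

### C.1. Proof of Theorem 3(a)

The hypotheses give $N\ge d\ge A^2$, so we may assume that $N$ is large. They also give $\sigma^2\ge1/N$. Let $P$ be the true law of $s$. We first show that small discrepancies in the low moments can be repaired.

**Lemma 5.** *Under these hypotheses, every vector within $c/N^3$ of the low moments of $P$, in the maximum norm, is the vector of low moments of some distribution on $\{\pm1\}^N$.*

**Proof.** Given $(\beta,\xi_0)$, the signs are independent, with
$$\mathbb P(s_j=-1\mid\beta,\xi_0)=\exp\big(-e^{\beta\cdot x_j/\sigma-\xi_0}\big).\tag{12}$$
Let $E_{ij}$ be the event that $|\beta\cdot x_i|\le\sigma$, $|\beta\cdot x_j|\le\sigma$ and $|\xi_0|\le1$. Projecting $\beta$ onto a plane containing $x_i$ and $x_j$ shows that $\mathbb P(E_{ij})\ge c\sigma^2\ge c/N$. On this event, the probabilities (12) for $i$ and $j$ are bounded away from $0$ and $1$.

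For $i\ne j$ and $|t|\le c$, add $ts_is_j/4$ to the conditional joint mass function of $(s_i,s_j)$ on $E_{ij}$, keeping the other signs conditionally independent of this pair. This changes $\mathbb Es_is_j$ by $t\,\mathbb P(E_{ij})$ and changes no other low moment.

Similarly, shift the conditional mean of $s_i$ by $t$ on $E_{ii}$. This changes $\mathbb Es_i$ by $t\,\mathbb P(E_{ii})$. It changes each $\mathbb Es_is_j$ by at most that amount in absolute value, and changes nothing else.

Normalize these directions so that the targeted moment changes by one. Each can be followed for a distance $c/N$, with either sign. Any vector of maximum norm $\delta$ is a linear combination of them with coefficients of absolute sum at most $N\delta+3\binom N2\delta\le2N^2\delta$. The lemma follows because the set of moment vectors is convex. ∎

**Step 1: A good catalog.** Let $\rho=3\sqrt{(\log N)/d}$. By (2), with probability at least $1-3N^{-2}\ge1-1/N$, we have $|x_j\cdot x_q|\le\rho$ for all $q\le3$ and $j\ne q$. Fix such a catalog.

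Since $\rho\le\frac14$, the triple is regular. The coefficients in (4) are $a_j=\Gamma^{-1}(x_j\cdot x_q)_{q\le3}$, so $|a_j|\le2\sqrt3\rho$. For $z\in[-2,2]^3$ and $j\ge4$, it follows that
$$|a_j\cdot z|/\sigma\le12\rho/\sigma\le w:=36/(A\log N).\tag{13}$$

**Step 2: A symmetric subpopulation.** By (3), the law of $z$ dominates a constant multiple of the uniform law on $\{z:1\le|z_q|\le2,\ q\le3\}$. Independently, the event $\max_{q\le3}|\xi_q-\xi_0|<1$ has constant probability. Hence $P=\alpha P_1+(1-\alpha)P_2$ for an absolute constant $\alpha>0$, where under $P_1$ the vector $z$ has that uniform law and that event holds.

Under $P_1$, the sign vector $\omega=(\operatorname{sgn}z_q)_{q\le3}$ is uniform and independent of $X=(|z_1|,|z_2|,|z_3|,\beta^\perp,\xi_0)$. Since $\sigma\le1$, we have $s_q=\omega_q$ for $q\le3$. Condition on $X$. Given $\omega$, the other signs are independent, and by (12) product $j$ is rejected with probability
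$$f_j(\omega)=\exp\big(-B_je^{a_j\cdot z/\sigma}\big),$$
where $B_j>0$ depends only on $X$.

**Step 3: An isometry.** Define a linear map $U$ on functions of $\omega$ by
$$U\omega_3=-\omega_1\omega_2,\qquad U(\omega_1\omega_2)=-\omega_3,$$
with the other six multilinear monomials fixed. This map fixes constants and preserves inner products under the uniform law. Each nonconstant coefficient of a function $f$ has magnitude at most $(\max f-\min f)/2$. Therefore $|Uf-f|\le2(\max f-\min f)$.

Write $\max f_j=e^{-v}$, and take $A$ large enough that $w\le\frac19$. By (13), $\min f_j\ge e^{-ve^{2w}}\ge e^{-v}(1-3wv)$. Hence
$$e^{-v}(1-9wv)\le Uf_j\le e^{-v}(1+6wv)\le1 .$$
The left side is negative only when $v>1/(9w)\ge1$. In that case it is at least $-9wve^{-v}\ge-e^{-1/(9w)}$. So $Uf_j\ge-N^{-10}$ for $A$ large.

Define $P_1'$ by drawing $(X,\omega)$ as before and setting $(s_1,s_2,s_3)=(\omega_1,\omega_2,-\omega_1\omega_2)$. Each $j\ge4$ is rejected independently with probability $\max(Uf_j(\omega),0)$.

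Let $g_i(\omega)$ be the conditional mean of $s_i$ under $P_1$. Given $X$, the low moments of $P_1$ are $\langle g_i,1\rangle$ and $\langle g_i,g_j\rangle$ for $i\ne j$. Those of $P_1'$ have the same form, with each $g_i$ replaced by a function within $2N^{-10}$ of $Ug_i$. Since $U$ is an isometry fixing $1$, the low moments of $P_1$ and $P_1'$ differ by at most $5N^{-10}$.

The probability that products $1,2,3$ are all rejected is $\frac18$ under $P_1$ and $\frac14$ under $P_1'$. Thus $P'=\alpha P_1'+(1-\alpha)P_2$ lowers the conversion rate by $\alpha/8$.

**Step 4: Exact consistency.** By Lemma 5, there is a distribution $P''$ such that $Q=(1-\frac1N)P'+\frac1NP''$ has exactly the low moments of $P$. Indeed, the moments required of $P''$ are within $5N^{-9}$ of those of $P$. Lemma 1 now gives $\operatorname{gap}(\mathcal M)\ge\alpha/8-1/N\ge\alpha/16$. ∎

### C.2. Proof of Theorem 3(b)

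Condition on $x_1,x_2,x_3$, which almost surely span a three-dimensional space $V$. The direction $\theta$ of the projection of $\beta$ onto $V$ is uniform. Let $n=\lceil\sigma^{-3}\rceil$, and draw auxiliary points $\tilde x_4,\dots,\tilde x_{n+3}$ independently and uniformly from the unit sphere of $V$. Put $\tilde x_q=x_q$ for $q\le3$.

Divide products $4,\dots,N$ into $n$ groups of size at least $\lfloor(N-3)/n\rfloor$, one for each auxiliary point. The sphere is covered by $(3/\sigma)^d$ caps of Euclidean radius $\sigma$, so each such cap has measure at least $(\sigma/3)^d$. If $N\ge\sigma^{-Ad}$ with $A$ large, then with probability at least $1-\sigma$ every group contains a product within distance $\sigma$ of its auxiliary point. Select one from each group, together with products $1,2,3$.

If product $j$ is selected for the point $\tilde x$, then
$$\mathbb P\big(s_j\ne\operatorname{sgn}(\theta\cdot\tilde x)\big)\le\frac{\angle(x_j,\tilde x)}\pi+\mathbb P\big(|\beta\cdot x_j|\le\sigma|\xi_j-\xi_0|\big)\le A\sigma .$$
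So on the selected products, every model consistent with the data has low moments within $A\sigma$ of those of the noiseless model on the points $\tilde x$. The true conversion rate of $\mathcal M$ is also within $A\sigma$ of the noiseless one.

Apply Proposition 1 in the space $V$, with $d=m=3$ and $\delta=A\sigma$. For every even $k\ge2$,
$$\mathbb E\operatorname{gap}(\mathcal M)\le A/\sqrt k+k^A\sqrt\sigma+A\sigma .$$
Choosing $k$ of order $\sigma^{-1/(2A+1)}$ completes the proof. ∎

### C.3. Proof of Theorem 4

Label the three products so that $p_2=p_{\max}$. Let $P$ be the true law of $s$. By Lemma 1, $\mu_P$ matches the data.

After averaging over the catalog, the utilities $u_1,u_2,u_3$ are exchangeable given $u_0$. Given the subset of $\{1,2,3\}$ that she accepts, a true customer is therefore equally likely to buy each of its members. The same holds under $\mu_P$ unless all three are accepted. In that case she buys product $1$ or product $3$, each with probability $\frac12$. Hence
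$$\mathbb E[R_\lambda-R_{\mu_P}]=\mathbb P(s_1=s_2=s_3=1)\Big(\bar p-\frac{p_1+p_3}2\Big)=\mathbb P(s_1=s_2=s_3=1)\,\frac{p_{\max}-\bar p}2,$$
where the probability is over both the catalog and the customer.

Given $(\beta,\xi_0)$, the three signs are independent and identically distributed, and $\mathbb P(s_1=1)=\frac12$ by symmetry. Jensen's inequality gives $\mathbb P(s_1=s_2=s_3=1)\ge\frac18$. ∎
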